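# A Short Proof of the Corrected Wasserstein Bound for Discretized Dacorogna–Moser Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brown and Rosenthal sample a density on a compact set $K$ by applying $n$ Euler steps to a Dacorogna–Moser equation whose flux $b$ consists of one-dimensional integrals. Their main theorem bounds the Wasserstein error by $C(\delta+1/n)$, where $\delta$ is the error in the velocity. As printed, the theorem is false. We prove it for positive Lipschitz densities and every order $p$ under three conditions that their argument uses implicitly: $b$ vanishes off $K$, $b$ is Lipschitz on $K$, and $\delta$ is measured in $L^p$. The proof involves no differential equation and needs only inverse transform sampling, the mean value theorem and a linear recursion. Counterexamples show that the first and third conditions cannot be dropped. On a cube the second is automatic, and a modified flux gives the bound for all positive Lipschitz densities.

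**Keywords:** Dacorogna–Moser flow; Inverse transform sampling; Wasserstein distance

## 1 Introduction

Let $\mu$ and $\nu$ be probability measures on a compact set $K\subset\mathbb R^d$ with densities $f$ and $g$. Suppose that we can sample $\nu$ and wish to sample $\mu$. The method of Moser [1965] and Dacorogna and Moser [1990] moves a point $\xi\sim\nu$ so that its density at time $t$ is $\rho_t=(1-t)g+tf$. Brown and Rosenthal [2025] turn this into an algorithm. Given weights $w_j\ge0$ summing to one, they take the flux

$$b(x)_j=w_j\int_{-\infty}^{x_j}(g-f)(x_1,\dots,s,\dots,x_d)\,ds \tag{1}$$

and run $n$ Euler steps with an approximation $\hat v_t$ of the velocity $v_t=b/\rho_t$. Their main result, Theorem 3, states that the law $\hat\mu_n$ of the output satisfies

$$\mathcal W_p(\hat\mu_n,\mu)\le C\left(\delta+\frac1n\right)$$

for every $p\ge1$ when the mean velocity error is at most $\delta$. As in their proof, we understand $C$ to be independent of $\delta$ and $\hat v$.

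This statement cannot be proved as printed, because it is false (Section 4). We prove it with three conditions made explicit.

- **The flux vanishes off $K$.** Otherwise $b/\rho_t$ divides a nonzero vector by zero there, and the integration by parts in their Theorem 1 can acquire a boundary term. Without this condition the bound can fail even for $\delta=0$.
- **The flux is Lipschitz on $K$.** Their proof relies on this through its display (3) and its constant $L$. It is automatic when $K$ is a box.
- **The velocity error is measured in $L^p$.** For $p=1$ this is their hypothesis, and the uniform bound they suggest implies it for all $p$. A mean error bound is insufficient when $p>1$.

The contribution of this article is a simpler proof. The usual argument constructs the continuous flow and verifies the continuity equation. It then identifies the law of the flow by a uniqueness theorem [Ambrosio et al., 2008, Proposition 8.1.8] and estimates the truncation error along trajectories. We need none of these steps. Changing one coordinate at a time by inverse transform sampling carries $\rho_t$ *exactly* to $\rho_{t+h}$, and the mean value theorem shows that this sweep is an Euler step up to $O(h^2)$. The standard recursion finishes the proof. The law of the continuous flow, formerly the main input, becomes a corollary.

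The route through the continuous flow is presented concisely by Santambrogio [2014, Section 1.2], and Rehman and Friesecke [2026] use the flow for Lipschitz densities. Our ingredients are also classical. Transport by successive one-dimensional maps goes back to Rosenblatt [1952], Knothe [1957] and Moser [1965]. The sweep is an analogue of the volume-preserving splitting of Feng and Shang [1995]. The closest work is by Heng et al. [2015], who build flows from conditional distribution functions. Their Section 3.2 already shows, in a Gaussian example, that a flux of the form (1) can fail when $d\ge2$, and their Proposition 2 contains the telescoping repair that we adapt in Section 3.1. We know of no earlier proof of the error bound that uses an exact sweep in place of the flow.

Section 2 constructs the sweep. Section 3 proves the bound and then treats arbitrary positive Lipschitz densities on a cube. Section 4 gives the counterexamples, and Section 5 discusses limitations.

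## 2 Monte Carlo with exact coordinate sweeps

Throughout, $f$ and $g$ vanish off $K$, and their restrictions to $K$ are positive and Lipschitz. This includes the continuously differentiable case. Let $m>0$ be a common lower bound for them on $K$, and let $\mu_t$ have density $\rho_t$. We write $\|\cdot\|$ for the Euclidean norm. The condition on the flux is

$$b=0\ \text{ off }K,\qquad b\ \text{ is Lipschitz on }K. \tag{2}$$

It always holds when $d=1$ and $K$ is an interval. On a box it says that $f$ and $g$ have equal integrals along every line in each coordinate direction $j$ with $w_j>0$. This is a substantial restriction when $d\ge2$.

We begin by moving a single coordinate.

**Lemma 1.** *Let $q,\tilde q$ be probability densities that vanish off $K$ and are continuous and positive on $K$. Fix $j$, and suppose that*

$$\beta(x)=\int_{-\infty}^{x_j}(q-\tilde q)(x_1,\dots,s,\dots,x_d)\,ds$$

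*vanishes off $K$. Then there is a map $S:K\to K$ that changes only coordinate $j$, transports $q$ to $\tilde q$, and satisfies*

$$S(x)_j-x_j=\frac{\beta(x)}{\tilde q(z)} \tag{3}$$

*for some $z\in K$ on the segment from $x$ to $S(x)$.*

*Proof.* Fix a line in direction $j$ and identify it with $\mathbb R$. Let $Q,\tilde Q$ be the integrals of $q,\tilde q$ from $-\infty$ along it, so that $Q-\tilde Q=\beta$. For $x\in K$ on this line, let $I$ be the largest interval in $K$ containing $x$, possibly a single point. Its endpoints are limits of points off $K$, so $Q=\tilde Q$ at both. Since $Q$ and $\tilde Q$ are continuous and strictly increasing on $I$, there is a unique $S(x)\in I$ with

$$\tilde Q(S(x))=Q(x).$$

Subtracting $\tilde Q(x)$ gives $\int_x^{S(x)}\tilde q=\beta(x)$, and (3) follows from the mean value theorem.

The transport property is the inverse transform method. On every line $Q(\infty)=\tilde Q(\infty)$, so $q$ and $\tilde q$ give the other coordinates the same law. If $X$ has density $q$, then conditionally on those coordinates $Q(X)$ is uniform on $[0,\tilde Q(\infty)]$. Only countably many values of $\tilde Q$ are taken more than once. Hence $S(X)$ almost surely equals the quantile $\inf\{y:\tilde Q(y)\ge Q(X)\}$. This is a Borel function of $X$, with conditional distribution function $\tilde Q/\tilde Q(\infty)$. □

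Now let coordinate $j$ perform the fraction $w_j$ of a time step.

**Lemma 2.** *Assume (2). There is a constant $A$ such that, whenever $0\le t<t+h\le1$, some map $R:K\to K$ transports $\mu_t$ to $\mu_{t+h}$ and satisfies*

$$\|R(x)-x-hv_\tau(x)\|\le Ah^2\qquad\text{for all }x\in K,\ \tau\in[t,t+h]. \tag{4}$$

*Proof.* Put $s_j=t+h(w_1+\dots+w_j)$, so that $s_0=t$, $s_d=t+h$ and

$$\rho_{s_{j-1}}-\rho_{s_j}=hw_j(g-f).$$

Lemma 1 applies in direction $j$ with $\beta=hb(\cdot)_j$ and gives a map $S_j$ transporting $\rho_{s_{j-1}}$ to $\rho_{s_j}$. Thus $R=S_d\circ\dots\circ S_1$ transports $\mu_t$ to $\mu_{t+h}$. Each coordinate moves once, so by (3),

$$R(x)_j-x_j=h\,\frac{b(y)_j}{\rho_{s_j}(z)},$$

where $y,z\in K$ lie on the polygonal path from $x$ to $R(x)$. This path has length at most $hd\sup_K\|b\|/m$, and $|s_j-\tau|\le h$. The function $(s,y,z)\mapsto b(y)_j/\rho_s(z)$ is Lipschitz on $[0,1]\times K\times K$. Its value at $(s_j,y,z)$ is therefore within $O(h)$ of its value at $(\tau,x,x)$, which is $v_\tau(x)_j$. □

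## 3 Monte Carlo with first-order discretizations of the inexact flow

Under (2), the velocity $v_t(x)=b(x)/\rho_t(x)$ is bounded and Lipschitz on $[0,1]\times K$. Fix any bounded Lipschitz extension to $[0,1]\times\mathbb R^d$, and call its Lipschitz constant $L$. One exists because real Lipschitz functions extend from any subset of a metric space [McShane, 1934]. For convex $K$ we may simply evaluate $v_t$ at the nearest point of $K$. The choice matters only if the algorithm leaves $K$.

Let $\hat v_t$ be any Borel approximation of $v_t$, for example $\hat b/((1-t)g+t\hat f)$ with estimates $\hat b$ and $\hat f$. Put $h=1/n$, choose times $\tau_k\in[(k-1)h,kh]$, and define

$$\hat T_0=\xi\sim\nu,\qquad \hat T_k=\hat T_{k-1}+h\,\hat v_{\tau_k}(\hat T_{k-1}),\qquad 1\le k\le n. \tag{5}$$

Brown and Rosenthal use the right endpoint in their algorithm and the left endpoint in their hypothesis and proof, so we allow both. Let $\hat\mu_n$ be the law of $\hat T_n$. The distance $\mathcal W_p$ is the infimum of $\|X-Y\|_{L^p}$ over couplings $(X,Y)$ of the two laws.

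**Theorem 3.** *Assume $f,g$ are positive and Lipschitz on the compact set $K$ and that (2) holds. Let $1\le p\le\infty$ and $n\ge1$, and suppose that*

$$\max_{1\le k\le n}\big\|\hat v_{\tau_k}(\hat T_{k-1})-v_{\tau_k}(\hat T_{k-1})\big\|_{L^p}\le\delta. \tag{6}$$

*Then, with $A$ from Lemma 2,*

$$\mathcal W_p(\hat\mu_n,\mu)\le e^L\left(\delta+\frac An\right).$$

The constants do not depend on $n$, $p$, $\delta$ or $\hat v$. A uniform bound $\|\hat v-v\|\le\delta$ gives (6) for all $p$ at once.

*Proof of Theorem 3.* Let $R_k$ be the map of Lemma 2 for the interval $[(k-1)h,kh]$. Set $X_0=\xi$ and $X_k=R_k(X_{k-1})$, so that $X_k\sim\mu_{kh}$. By (4),

$$\|X_k-X_{k-1}-hv_{\tau_k}(X_{k-1})\|\le Ah^2.$$

Compare this with (5), and write $e_k=\|\hat T_k-X_k\|_{L^p}$. The triangle inequality, the Lipschitz bound and (6) give

$$e_k\le(1+Lh)e_{k-1}+h\delta+Ah^2,\qquad e_0=0. \tag{7}$$

Since $X_n\sim\mu$,

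$$\mathcal W_p(\hat\mu_n,\mu)\le e_n\le n(1+Lh)^n(h\delta+Ah^2)\le e^L(\delta+Ah).\qquad\square$$

This completes the proof of the main result. It also yields the corrected form of Theorem 1 of Brown and Rosenthal [2025].

**Corollary 4.** *Assume (2), and let $T_t$ solve $\dot T_t=v_t(T_t)$ with $T_0=\xi\sim\nu$. Then $T_t\sim\mu_t$ for all $t\in[0,1]$.*

*Proof.* Since $v$ is bounded and Lipschitz, the solution exists, is unique, and satisfies $T_{kh}=T_{(k-1)h}+hv_{\tau_k}(T_{(k-1)h})+O(h^2)$. So (7) holds with $T_{kh}$ in place of $\hat T_k$, with $p=\infty$ and $\delta=O(h)$. Taking $k=\lfloor nt\rfloor$ and $n\to\infty$, we get $X_k\to T_t$ almost surely, while the law $\mu_{k/n}$ of $X_k$ tends to $\mu_t$. □

### 3.1 Arbitrary densities on a cube

The same proof covers densities that violate (2), provided the flux is modified. Let $K=[0,1]^d$ and $u=g-f$, and let $P_j$ denote averaging over $x_j\in[0,1]$. The flux (1) is Lipschitz on $K$, and it vanishes off $K$ exactly when

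$$\varepsilon=\sum_j w_j\sup_K|P_ju|$$

is zero. Define, on $K$,

$$\bar u=\sum_i w_iP_iu,\qquad r_j=w_j(u-P_ju)+(\mathrm{id}-P_j)P_{j-1}\cdots P_1\bar u,$$

and set $r_j=0$ off $K$. Let $b^*(x)_j$ be the integral of $r_j$ in coordinate $j$ from $-\infty$ to $x_j$, and put $v_t^*=b^*/\rho_t$ on $K$. If $\varepsilon=0$, then $b^*=b$. Extend both $v$ and $v^*$ by the nearest point of $K$.

**Proposition 5.** *Let $f,g$ be any positive Lipschitz probability densities on $[0,1]^d$. There is a constant $C$, depending only on $d$, $m$ and their Lipschitz constants, such that for all $n\ge1$ and $1\le p\le\infty$:*

*(a) if (6) holds with $v^*$ in place of $v$, then $\mathcal W_p(\hat\mu_n,\mu)\le C(\delta+1/n)$;*

*(b) if (6) holds with $v$, then $\mathcal W_p(\hat\mu_n,\mu)\le C(\delta+1/n+\varepsilon)$.*

*Proof.* Each $r_j$ is Lipschitz on $K$ and satisfies $P_jr_j=0$, so $b^*$ satisfies (2). The second terms of the $r_j$ telescope, and $P_d\cdots P_1\bar u=\int u=0$. Hence $\sum_jr_j=u$.

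In the proof of Lemma 2, replace $\rho_{s_j}$ by

$$q_j=\rho_t-h(r_1+\dots+r_j).$$

Then $q_0=\rho_t$, $q_d=\rho_{t+h}$ and $q_{j-1}-q_j=hr_j$. Each $q_j$ integrates to one and is uniformly within $O(h)$ of $\rho_\tau$. In particular, $q_j\ge m/2$ on $K$ once $n$ exceeds some $n_0$. Lemma 1 now gives

$$R(x)_j-x_j=h\,\frac{b^*(y)_j}{q_j(z)}=hv^*_\tau(x)_j+O(h^2),$$

and (7) proves (a) for $n>n_0$. For $n\le n_0$, enlarge $C$ using $\mathcal W_p(\hat\mu_n,\mu)\le\sqrt d+\sup\|v^*\|+\delta$. All these constants depend only on the stated quantities, because averaging increases neither supremum norms nor Lipschitz constants.

For (b), note that $|r_j-w_ju|\le3\varepsilon$, so $\|v-v^*\|\le3\sqrt d\,\varepsilon/m$. Apply (a) with this amount added to $\delta$. □

## 4 Examples where the printed statement fails

These examples explain the hypotheses. They are not used in the proofs above.

### 4.1 A flux that does not vanish off the support

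Let $d\ge2$ and take any weights. After relabelling, $w_1\le1/2$. On $K=[0,1]^d$ let

$$g=1,\qquad f(x)=1+\frac{2x_1-1}{10}.$$

On $K$ we have $b(x)_1=w_1x_1(1-x_1)/10\le1/80$ and $\rho_t\ge9/10$, so $v_t(x)_1\le1/72$. This bound persists off $K$, whether $v$ is extended by zero or by the nearest point.

Take $\hat v=v$, so that there is no velocity error. The algorithm raises the mean of the first coordinate by at most $1/72$, but its mean under $\mu$ exceeds its mean under $\nu$ by $1/60$. Therefore, for every $n$ and $p$,

$$\mathcal W_p(\hat\mu_n,\mu)\ge\frac1{60}-\frac1{72}=\frac1{360}.$$

If paths that leave the cube are stopped, then (2) is exactly the condition for convergence.

**Proposition 6.** *Let $K=[0,1]^d$, and take $\hat v=v$ on $K$ and $\hat v=0$ off $K$. Then $\hat\mu_n\to\mu$ weakly if and only if (2) holds.*

*Proof.* Under (2), $v_t(x)_j$ vanishes when $x_j\in\{0,1\}$, so $|v_t(x)_j|\le L\min(x_j,1-x_j)$ on $K$. For $n\ge L$ the iterates stay in $K$, and Theorem 3 applies with $\delta=0$.

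If (2) fails, some $w_jP_ju$ is not identically zero. This function has integral zero and equals $b(\cdot)_j$ on the face $x_j=1$, so $b(x^*)_j>0$ at some point $x^*$ of that face. Choose $c,r>0$ such that $v_t(x)_j\ge c$ for all $t$ and all $x\in K$ within $2r$ of $x^*$. Choose $\sigma\in(0,1/2]$ with $2\sigma\sup_K\|v\|\le r$, and put

$$U=\{x\in K:\|x-x^*\|<\min(r,c\sigma)\}.$$

For $n\ge1/\sigma$, a path started in $U$ stays within $2r$ of $x^*$ for $\lceil n\sigma\rceil$ steps. If it remained in $K$, its coordinate $j$ would rise by at least $c\sigma$ and so exceed $1$. It must therefore leave $K$, and $\hat\mu_n(K^c)\ge\nu(U)>0$. The closure of $K^c$ is $\mu$-null, so the portmanteau theorem rules out weak convergence. □

### 4.2 A mean error bound with $p>1$

Let $K=[0,1]$ and $f=g=1$, so that $v=0$ and (2) holds. For $\eta\in(0,1)$ take $\hat f=f$ and $\hat v_t(x)=\hat b(x)=(\eta-x)\mathbf 1_{[0,\eta]}(x)$. Points above $\eta$ stay fixed, and for $\xi\le\eta$,

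$$\eta-\hat T_k=(1-1/n)^k(\eta-\xi).$$

The mean velocity error is thus at most $\delta=\eta^2$ at every step. Since $(1-1/n)^n\le1/2$, the law $\hat\mu_n$ is supported in $[\eta/2,1]$. Hence

$$\mathcal W_p(\hat\mu_n,\mu)^p\ge\int_0^{\eta/2}(\eta/2-x)^p\,dx=\frac{(\eta/2)^{p+1}}{p+1}.$$

For $n\ge\eta^{-2}$ the printed theorem would give $\mathcal W_p(\hat\mu_n,\mu)\le2C\eta^2$. When $p>1$, this contradicts the lower bound of order $\eta^{1+1/p}$ as $\eta\to0$.

## 5 Conclusion

Under (2) and an $L^p$ bound on the velocity error, the Wasserstein estimate follows from one observation: an Euler step agrees to order $h^2$ with a sweep of inverse transforms that is exact in law. Neither the continuous flow nor its continuity equation is needed.

Some limitations remain. The sweep relies on the coordinate structure of the flux, and we have not treated the higher-order schemes of Brown and Rosenthal [2025]. For general compact sets we retain the Lipschitz bound on $b$ that their proof uses, and we have not determined how far it can be weakened. Finally, the modified flux of Section 3.1 involves integrals over several coordinates, so it gives up the computational appeal of (1).
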